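# Stochastic Difference-of-Convex Optimization beyond Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic difference-of-convex (DC) program $\min_x F_b(x)=f(x)-\mathbb E_\xi\, h_\xi(c_\xi(x)+b)$, in which both sides may be nonsmooth. The *offset* $b\in\mathbb R^m$ may be one hyperparameter, such as the truncation level of a robust loss, or a translation of an arbitrary Lipschitz convex function. Known rates at this generality certify criticality or Goldstein stationarity, and both can hold at a point with a steep descent direction. Directional stationarity (d-stationarity) excludes such points. In the worst case, however, getting near an $\epsilon$-d-stationary point is NP-hard and takes exponentially many oracle calls.

We show that this hardness is confined to a small set of offsets. For every instance, and with probability $1-\delta$ over a small Gaussian offset, our method gets near an $\epsilon$-d-stationary point of the nonsmooth function $F_b$ using $\mathcal O(\epsilon^{-4})$ stochastic subgradients. The exponent is optimal, the other factors are polynomial, and the dimension of $x$ does not appear. With exact convex solves, $\tilde{\mathcal O}(\epsilon^{-3})$ subgradients suffice and the output is itself $\epsilon$-d-stationary. For sums of $q$ truncated convex losses, a deterministic variant computes exact local minimizers at all but $4q+2$ points of any equally spaced grid of truncation levels.

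## 1 Introduction

Our subject is the program
$$
\min_{x\in\mathbb R^n}\ F_b(x):=f(x)-H_b(x),\qquad H_b(x):=\mathbb E_\xi\, h_\xi\bigl(c_\xi(x)+b\bigr). \tag{1}
$$
Here $f$ is weakly convex and may encode constraints. Each $h_\xi:\mathbb R^m\to\mathbb R$ is convex and Lipschitz, and each $c_\xi$ is smooth. All samples share the same offset $b$. The law of $\xi$ is arbitrary and may be discrete, so the expectation need not smooth anything. Four examples show what the offset means.

**Example 1 (Truncated losses).** For a margin $z=y\,a^\top x$ with $y=\pm1$ and $\|a\|\le1$, the ramp loss at level $\tau\ge0$ is
$$\min\{(1-z)_+,\tau\}=(1-z)_+-(1-z-\tau)_+ .$$
Put the expected hinge loss and any convex regularizer in $f$, and write $\tau=\tau_0-b$. This is (1) with $m=1$. The truncated quadratic loss, with bounded data and domain, is handled in the same way.

**Example 2 (Capped penalties).** For $\tau\ge0$,
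$$\sum_i\min\{|x_i|,\tau\}=\|x\|_1-\sum_i\bigl[(x_i-\tau)_++(-x_i-\tau)_+\bigr].$$
The last sum is an expectation over a random coordinate and sign. Again $m=1$, and the offset moves the cap.

**Example 3 (Expected maxima).** With $h_\xi(u)=\max_{j\le m}u_j$, the term $-H_b$ is an expected minimum of $m$ smooth losses, as in clustering and mixed regression. The offset adds a constant to each loss.

**Example 4 (Arbitrary DC functions).** With $m=n$ and $c_\xi(x)=x$, we obtain $G(x)-H(x+b)$ for any closed convex $G$ and any Lipschitz convex $H$.

**Nonsmooth stochastic DC: state of the art.** Rates for stochastic DC methods measure *criticality*, meaning that some subgradient of one component nearly matches some subgradient of the other (Nitanda and Suzuki, 2017; Xu et al., 2019; Hu et al., 2024). Chayti and Jaggi (2026) obtain $\mathcal O(\epsilon^{-4})$ with momentum and $\mathcal O(\epsilon^{-3})$ with variance reduction when the stochastic concave part is smooth. They leave the nonsmooth case open and point out that criticality is weaker than d-stationarity. Goldstein stationarity is also tractable (Kong and Lewis, 2022; Cutkosky et al., 2023). Both notions accept the maximizer of $-|x|$.

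Pang et al. (2017) advocate d-stationarity as the right target, and Ahn et al. (2017) derive optimality and sparsity properties from it. Later algorithms reach it through active sets or random exploration (Cui et al., 2018; Beck and Hallak, 2020; Feng and Yuan, 2026; Greenstein and Hallak, 2026; Le Thi et al., 2026; Niu, 2026). We know of no polynomial oracle bound for general nonsmooth components. In the worst case there can be none. Kornowski and Shamir (2022) prove that getting near an approximately stationary point of a Lipschitz function is intractable, and Tian and So (2021) give related results for DC programs.

**Perturbations in optimization.** Our guarantee is a smoothed analysis in the sense of Spielman and Teng (2004). Cortild and Cartis (2026) study smoothed complexity for convex and gradient-dominated problems. Translating the concave side is the perturbation behind the duality of Toland (1978). Isolation arguments (Beier and Vöcking, 2006) show that random parameters remove near-ties at a *global* optimum. We need such a statement at a point that can be computed. We obtain it from a discrete form of the idea behind Tanaka's formula: a random walk gains value whenever it is near a kink of a convex function.

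**Contributions.**

- We introduce **walking DCA** (WDCA, Algorithm 1). It runs the DC algorithm (DCA) while the offset follows a random path that ends at the given $b$.
- With stochastic subgradients alone, WDCA gets near an $\epsilon$-d-stationary point of $F_b$ in $\mathcal O(\epsilon^{-4})$ calls, for most $b$ (Theorem 1). This exponent is optimal already for weakly convex functions (Remark 1).
- With exact convex solves, it returns an $\epsilon$-d-stationary point in $\tilde{\mathcal O}(\epsilon^{-3})$ calls (Theorem 2). Up to logarithms, this is the variance-reduced rate of Chayti and Jaggi (2026), now for nonsmooth samples and the stronger criterion.
- A deterministic variant finds **exact local minimizers** of truncated-loss problems, for arbitrary data and all but a few truncation levels (Theorem 3).
- Exceptional offsets are unavoidable, and small linear perturbations of the objective cannot replace the offset (Propositions 2 and 3).

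**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $u_+=\max\{u,0\}$, and $\iota_X$ for the function equal to $0$ on $X$ and $+\infty$ elsewhere. The letter $\zeta$ denotes a standard Gaussian vector in $\mathbb R^m$.

## 2 Setup, assumptions, and convergence criteria

### 2.1 Problem and assumptions

All maps depending on $\xi$ are jointly measurable. We set $F_b=+\infty$ outside $\operatorname{dom}f$.

**Assumption 1 (Convex side).** The function $f$ is proper and closed, and $f+\frac L2\|\cdot\|^2$ is convex for some $L\ge0$. The starting point $x^0$ lies in $\operatorname{dom}f$.

**Assumption 2 (Concave side).** Each $h_\xi$ is convex and $M$-Lipschitz. Each $c_\xi:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. On $\operatorname{dom}f$, the Jacobian $\nabla c_\xi$ has norm at most $1$ and is $(L/M)$-Lipschitz. Also, $\mathbb E|h_\xi(c_\xi(x^0))|<\infty$.

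The bound $1$ only fixes the units of $b$. Fix a measurable selection $w_\xi(u)\in\partial h_\xi(u)$. The oracle draws $\xi$ and evaluates
$$
v_\xi(x,b):=\nabla c_\xi(x)^\top w_\xi\bigl(c_\xi(x)+b\bigr)
$$
at pairs $(x,b)$ of our choice. We have $\|v_\xi\|\le M$, and we write $v:=\mathbb E_\xi v_\xi$. Convexity of $h_\xi$ and Taylor's theorem for $c_\xi$ give, for $x,z\in\operatorname{dom}f$,
$$
H_b(z)\ge H_b(x)+\langle v(x,b),z-x\rangle-\tfrac L2\|z-x\|^2. \tag{2}
$$

**Assumption 3 (Gap and offset).** We have $F_0(x^0)-\inf F_0\le\Delta_0$, and $b\sim\mathcal N(0,s^2I_m)$ with $s>0$. We write $\Delta:=\Delta_0+2Ms\sqrt m$.

A nonzero mean can be absorbed in $c_\xi$, and Remark 2 treats other laws. Note that $|H_b(x)-H_{b'}(x)|\le M\|b-b'\|$.

**Assumption 4 (Oracle for $f$, Option A only).** We have $f=G+\iota_X$, where $X$ is closed and convex and $G+\frac L2\|\cdot\|^2$ is finite and convex. We can project onto $X$. For $x\in X$ we can draw a vector $G'(x)$ with mean in $\partial G(x)$ and $\mathbb E\|G'(x)\|^2\le\sigma^2$.

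### 2.2 Convergence criteria

A point $y\in\operatorname{dom}f$ is **$\epsilon$-d-stationary** if
$$
F_b'(y;d):=\liminf_{\alpha\downarrow0}\frac{F_b(y+\alpha d)-F_b(y)}{\alpha}\ \ge\ -\epsilon\|d\|\qquad\text{for all }d\in\mathbb R^n. \tag{3}
$$
This property does not depend on the DC decomposition. When $f$ is convex and $H_b$ is finite and convex, it says that *every* element of $\partial H_b(y)$ is within $\epsilon$ of $\partial f(y)$. Approximate criticality asks this of one element.

At the price of a logarithmic factor, we also prove the global inequality
$$
F_b(z)\ \ge\ F_b(y)-\epsilon\|z-y\|-\Lambda\|z-y\|^2\qquad\text{for all }z\in\mathbb R^n, \tag{4}
$$
where $\Lambda$ grows only logarithmically in $1/\epsilon$. It implies (3). It also implies that every global minimizer of $F_b+2\Lambda\|\cdot-y\|^2$ is within $\epsilon/\Lambda$ of $y$. This is the Moreau-envelope criterion of Davis and Drusvyatskiy (2019), applied to a function that need not be weakly convex.

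## 3 Algorithm

### 3.1 Walking DCA

Fix $0<\epsilon\le M$ and $\delta\in(0,1)$. Choose a number of scales $J$ with
$$1\le J\le J_*:=\lceil\log_2(24M/\epsilon)\rceil+1,$$
and set
$$
\Lambda:=8L+\frac{200\,JM\sqrt m}{\delta s},\qquad r:=\frac{\epsilon}{3\Lambda},\qquad \nu_*:=\frac{\delta\Lambda r^2}{800},\qquad N:=\Bigl\lceil\frac{\Delta}{\nu_*}\Bigr\rceil. \tag{5}
$$
The scales are $r_j:=2^jr$ for $0\le j<J$. They satisfy $r_j<16M/\Lambda<s$. If $J=J_*$, then also $r_{J-1}\ge8M/\Lambda$. Since $\Lambda\Delta\ge400M^2$, we have $N=\Theta(\Lambda\Delta/(\delta\epsilon^2))$.

> **Algorithm 1 (WDCA).** Input: $x^0$ and the offset $b$.
>
> 1. Draw $K$ uniformly from $\{0,\dots,N-1\}$.
> 2. Draw $t^0,\dots,t^{K-1}$ independently. Each equals $r_j$ with probability $4^{-j-1}$, for $0\le j<J$, and equals $0$ otherwise.
> 3. Set $b^K=b$. For $k=K-1,\dots,0$, draw a fresh $\zeta$ and set $b^k=\sqrt{1-(t^k/s)^2}\;b^{k+1}+t^k\zeta$.
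> 4. For $k=0,\dots,K-1$: if $t^k>0$, keep $x^{k+1}=x^k$. If $t^k=0$, compute $x^{k+1}$ by one DCA step for $F_{b^k}$.
> 5. Return $x^K$ under Option A, or $y^K$ under Option B.

Given an estimate $g^k$ of $v(x^k,b^k)$, the DCA subproblem and its solution are
$$
\Psi^k(z):=f(z)-\langle g^k,z-x^k\rangle+\tfrac\Lambda2\|z-x^k\|^2,\qquad y^k:=\arg\min_z\Psi^k(z).
$$
The function $\Psi^k$ is $(\Lambda/2)$-strongly convex. There are two ways to take the step.

**Option A (subgradients only).** Here $g^k:=v(x^k,b^k)$, and neither $g^k$ nor $y^k$ is computed. Start from $z_1=x^k$ and, with fresh samples at each step, set
$$
z_{i+1}=\Pi_X\Bigl(z_i-\frac{4}{\Lambda(i+3)}\bigl[G'(z_i)-v_{\xi_i}(x^k,b^k)+\Lambda(z_i-x^k)\bigr]\Bigr).
$$
Let $x^{k+1}$ be the average of $z_1,\dots,z_T$ with weights proportional to $i+2$.

**Option B (exact solves and variance reduction).** Let $g^0$ be the average of $v_\xi(x^0,b^0)$ over $B_0$ samples. For $k\ge1$, let $p(k)$ be the largest power of two dividing $k$, and let $k^-:=k-p(k)$. At every $1\le k\le K$, draw a fresh batch $\mathcal I^k$ of size $B\,p(k)$ and set
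$$
g^k=g^{k^-}+\frac1{|\mathcal I^k|}\sum_{\xi\in\mathcal I^k}\bigl[v_\xi(x^k,b^k)-v_\xi(x^{k^-},b^{k^-})\bigr].
$$
The DCA step is damped to length at most $r$:
$$x^{k+1}=x^k+\theta_k(y^k-x^k),\qquad\theta_k=\min\{1,\ r/\|y^k-x^k\|\}.$$

### 3.2 Discussion of the algorithm

**Why the offset walks.** A point chosen independently of $b$ is unlikely to lie near a large kink of $H_b$. The output of an algorithm depends on $b$, so this observation says nothing about it. The walk handles the dependence. Near a large kink, a fresh offset step of size $r$ lowers the objective by an amount of order $r$ in expectation. The total decrease available is only of order $r^2$ per step. Hence the iterate is away from large kinks at most times, and the random horizon $K$ makes the true offset occur at a typical time.

**Connection to existing methods.** Averaging $F_b$ over $b$ would give a weakly convex problem, but a different one. Our statements concern the realized nonsmooth function $F_b$.

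The DCA steps use known components. Option A is an inexact proximal step as in Davis and Grimmer (2019) and Xu et al. (2019), with the averaging of Lacoste-Julien et al. (2012). Option B damps the step, as Chayti and Jaggi (2026) do. Its estimator is of the nested, tree-based type used for smooth problems by Zhou et al. (2018) and Arora et al. (2023).

## 4 Analysis: kinks, descent, and the role of the walk

Assumptions 1–3 and the parameters (5) are in force throughout this section. Define
$$
\Gamma_t(x,b):=\mathbb E_\zeta H_{b+t\zeta}(x)-H_b(x),\qquad S(x,b):=\sum_{j=0}^{J-1}\frac{\Gamma_{r_j}(x,b)}{r_j^2}.
$$
Convexity and Lipschitz continuity of $h_\xi$ give $0\le\Gamma_t\le Mt\sqrt m$.

### 4.1 A Gaussian step detects every nearby kink

**Lemma 1 (Kinks produce gain).** Let $h:\mathbb R^m\to\mathbb R$ be convex and Lipschitz. Let $w\in\partial h(u)$ and $w'\in\partial h(u')$, where $\|u'-u\|\le t$ and $t>0$. Then
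$$\|w'-w\|\le\frac{13}{t}\bigl(\mathbb E\,h(u+t\zeta)-h(u)\bigr).$$

*Proof.* Put $\phi(a):=h(u+a)-h(u)-\langle w,a\rangle\ge0$. The subgradient inequalities at $u'$ and then at $u$ give
$$h(u+a)\ge h(u)+\langle w,u'-u\rangle+\langle w',u+a-u'\rangle .$$
Hence $\phi(a)\ge\bigl(\langle w'-w,a\rangle-t\|w'-w\|\bigr)_+$. Take $a=t\zeta$ and average:
$$\mathbb E\,h(u+t\zeta)-h(u)=\mathbb E\,\phi(t\zeta)\ge t\|w'-w\|\;\mathbb E(Z-1)_+,$$
where $Z\sim\mathcal N(0,1)$. Finally, $\mathbb E(Z-1)_+=0.0833\ldots>1/13$. ∎

The bound covers every subgradient in the ball, including those attained on a set of exponentially small volume. The algorithm does not have to find them.

**Lemma 2 (Local modulus).** Let $x,x'\in\operatorname{dom}f$ and $d:=\|x'-x\|+\|b'-b\|$. If $d\le r_{J-1}$ or $J=J_*$, then
$$
\mathbb E_\xi\|v_\xi(x',b')-v_\xi(x,b)\|\le\bigl(26\,S(x,b)+\tfrac38\Lambda\bigr)\max\{r,d\}.
$$

*Proof.* Let $w$ and $w'$ be the selected subgradients of $h_\xi$ at $c_\xi(x)+b$ and $c_\xi(x')+b'$. These two points are within $d$ of each other. By Assumption 2,
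$$\|v_\xi(x',b')-v_\xi(x,b)\|\le\|w'-w\|+Ld,\qquad L\le\Lambda/8.$$
If $d\le r_{J-1}$, take the smallest $r_j\ge d$, so that $r_j\le2\max\{r,d\}$. Lemma 1 gives
$$\mathbb E_\xi\|w'-w\|\le13\,\Gamma_{r_j}(x,b)/r_j\le26\,S(x,b)\max\{r,d\}.$$
Otherwise $J=J_*$ and $d>8M/\Lambda$, so $\|w'-w\|\le2M\le\Lambda d/4$. ∎

### 4.2 From a short step to directional stationarity

Write $e^k:=g^k-v(x^k,b^k)$ and $S^k:=S(x^k,b^k)$.

**Lemma 3 (Certificate).** Suppose that
$$
S^k\le\Lambda/52,\qquad\|y^k-x^k\|<r,\qquad\|e^k\|\le\Lambda r. \tag{6}
$$
Then $y^k$ is $\epsilon$-d-stationary for $F_{b^k}$. If $J=J_*$, it satisfies (4).

*Proof.* Drop the index $k$. Let $z\in\operatorname{dom}f$. If $J<J_*$, assume also that $\|z-x\|\le r$.

Optimality gives $u:=g-\Lambda(y-x)\in\partial f(y)$. Weak convexity of $f$, together with (2) based at $z$, gives
$$F_b(z)-F_b(y)\ge\langle u-v(z,b),z-y\rangle-L\|z-y\|^2 .$$
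We have $\max\{r,\|z-x\|\}\le r+\|z-y\|$. By Lemma 2 and (6),
$$
\|u-v(z,b)\|\le\|e\|+\Lambda r+\tfrac78\Lambda\bigl(r+\|z-y\|\bigr)\le\epsilon+\tfrac78\Lambda\|z-y\|.
$$
Since $L\le\Lambda/8$, the inequality in (4) holds at $z$. It holds trivially outside $\operatorname{dom}f$. Because $\|y-x\|<r$, it holds in a neighborhood of $y$ for every $J$, which proves (3). ∎

### 4.3 Descent template

**The forward process.** Draw $b^0\sim\mathcal N(0,s^2I)$. For $k=0,\dots,N-1$, draw $t^k$ as in Algorithm 1 and a fresh $\zeta$, and set
$$b^{k+1}=\sqrt{1-(t^k/s)^2}\;b^k+t^k\zeta .$$
Update $x^k$ and $g^k$ by the rules of Algorithm 1.

Given the $t^k$, the offsets form a Markov chain with all marginals equal to $\mathcal N(0,s^2I)$, and each pair $(b^k,b^{k+1})$ is exchangeable. Read backward, the chain therefore has exactly the transitions of line 3. It follows that $(b,x^K,g^K,y^K)$ in Algorithm 1 has the same law as $(b^K,x^K,g^K,y^K)$ in the forward process, with $K$ uniform and independent of that process.

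From now on we analyze the forward process. Let $\mathcal F_k$ contain everything drawn up to and including the computation of $g^k$. The next scale $t^k$ and the next Gaussian vector are independent of $\mathcal F_k$. Define
$$
\nu^k:=\frac{16(\sigma+M)^2}{\Lambda T}\ \ \text{(Option A)},\qquad \nu^k:=\frac{\|e^k\|^2}{2\Lambda}\ \ \text{(Option B)}.
$$
In both cases $\|e^k\|^2\le2\Lambda\nu^k$.

**Lemma 4 (One DCA step).** Under Option B, or under Option A with Assumption 4,
$$
\mathbb E\bigl[F_{b^k}(x^{k+1})-F_{b^k}(x^k)\,\big|\,\mathcal F_k,\ t^k=0\bigr]\le\nu^k-\tfrac14\Lambda r^2\,\mathbf 1\{\|y^k-x^k\|\ge r\}.
$$

*Proof sketch.* By (2), the subproblem majorizes the objective up to a constant and the error $e^k$. Strong convexity turns a long step into a decrease. The term $\nu^k$ pays for the inexact solve or the inexact gradient. Appendix A gives the full proof.

Write $\bar S:=\frac1N\sum_{k<N}\mathbb E S^k$ and $\bar\nu:=\frac1N\sum_{k<N}\mathbb E\nu^k$.

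**Lemma 5 (Descent along the walk).** In the setting of Lemma 4,
$$
\frac{r^2}{4}\,\bar S+\frac{\Lambda r^2}{6}\,\mathbb P\bigl(\|y^K-x^K\|\ge r\bigr)\ \le\ 2\nu_*+\bar\nu. \tag{7}
$$

*Proof.* Suppose that $t^k=r_j$. Then $x^{k+1}=x^k$, and $b^{k+1}$ is within $r_j^2\|b^k\|/s^2$ of $b^k+r_j\zeta$. The conditional expected change in the objective is therefore at most
$$-\Gamma_{r_j}(x^k,b^k)+Mr_j^2\|b^k\|/s^2 .$$
This case has probability $r^2/(4r_j^2)$.

The case $t^k=0$ has probability at least $2/3$ and leaves the offset unchanged. Combining the cases with Lemma 4,
$$
\mathbb E\bigl[F_{b^{k+1}}(x^{k+1})-F_{b^k}(x^k)\,\big|\,\mathcal F_k\bigr]\le-\frac{r^2}4S^k-\frac{\Lambda r^2}{6}\mathbf 1\{\|y^k-x^k\|\ge r\}+\frac{r^2JM\|b^k\|}{4s^2}+\nu^k .
$$
Since $\mathbb E\|b^k\|\le s\sqrt m$, the third term on the right has expectation at most $\nu_*$ by (5). Also,
$$\mathbb E F_{b^0}(x^0)-\mathbb E F_{b^N}(x^N)\le\Delta_0+2Ms\sqrt m=\Delta\le N\nu_* .$$
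Take expectations, sum over $k<N$, and divide by $N$. ∎

**Proposition 1.** In the setting of Lemma 4, if $\bar\nu\le\nu_*$, then (6) holds at $k=K$ with probability at least $1-\delta$.

*Proof.* The right side of (7) is at most $3\nu_*$, so $\bar S\le3\delta\Lambda/200$. Markov's inequality and (7) give
$$
\mathbb P\bigl(S^K>\tfrac{\Lambda}{52}\bigr)\le\frac{156\,\delta}{200},\qquad
\mathbb P\bigl(\|y^K-x^K\|\ge r\bigr)\le\frac{18\,\delta}{800},\qquad
\mathbb P\bigl(\|e^K\|>\Lambda r\bigr)\le\frac{2\nu_*}{\Lambda r^2}=\frac{\delta}{400}.
$$
The three bounds sum to less than $\delta$. ∎

### 4.4 Convergence rates: stochastic subgradients

**Theorem 1 (Subgradient rate).** Let Assumptions 1–4 hold. Run Algorithm 1 with Option A, the parameters (5), and $T=\lceil16(\sigma+M)^2/(\Lambda\nu_*)\rceil$. With probability at least $1-\delta$ over $b$ and the algorithm, the output is within $\epsilon/(3\Lambda)$ of an $\epsilon$-d-stationary point $y$ of $F_b$. The number of stochastic subgradients is
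$$
\mathcal O\!\left(\Bigl(L+\frac{JM\sqrt m}{\delta s}\Bigr)\frac{\Delta\,(\sigma+M)^2}{\delta^2\,\epsilon^4}\right).
$$
One may take $J=1$. With $J=J_*=\mathcal O(\log(2M/\epsilon))$, the point $y$ also satisfies (4).

*Proof.* The choice of $T$ gives $\bar\nu\le\nu_*$. Apply Proposition 1 and Lemma 3 with $y=y^K$, recalling that $b^K=b$. The algorithm makes at most $2NT$ oracle calls, and $T=\mathcal O((\sigma+M)^2/(\delta\epsilon^2))$. ∎

The inner loop of Option A uses only the mean and the second moment of $v_\xi$. In Example 4 we may therefore take $h_\xi=H$ and use any unbiased subgradient oracle for $H$ with second moment at most $M^2$.

**Remark 1 (The exponent is optimal).** Li and Pan (2026) prove the following for $L$-weakly convex, $\sigma$-Lipschitz functions with initial gap at most $\Delta_0$. For small $\epsilon$, every randomized first-order method needs $\Omega(L\Delta_0\sigma^2\epsilon^{-4})$ queries to reach a Moreau-envelope gradient of norm at most $\epsilon$, even with exact subgradients.

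Take $h_\xi=0$, $m=J=1$, $M=\epsilon$, $s=\epsilon/L$ and $\delta=1/3$. Theorem 1 then gives $\mathcal O(L\Delta_0\sigma^2\epsilon^{-4})$ for small $\epsilon$. Its output is within $\mathcal O(\epsilon/L)$ of a point with a subgradient of norm at most $\epsilon$, so the envelope gradient at the output is $\mathcal O(\epsilon)$. The two bounds match on this subclass.

**Remark 2 (Unknown or non-Gaussian offsets).** Suppose that only the instance $F_b$ is given. Let $b$ have a law $P$ whose translate by any vector $u$ is within total variation $\|u\|/s_0$ of $P$. Examples are $\mathcal N(\bar b,s_0^2I)$ with unknown $\bar b$, and the uniform law on an interval of length $s_0$.

Draw $u\sim\mathcal N(0,s^2I)$ with $s=\delta s_0/\sqrt m$. Absorb $b-u$ in $c_\xi$ and run WDCA with offset $u$. The law of $(b-u,u)$ is within total variation $\mathbb E\|u\|/s_0\le\delta$ of $P\otimes\mathcal N(0,s^2I)$. Under this product law, Theorems 1 and 2 apply conditionally on the first coordinate. The failure probability is thus at most $2\delta$, plus the probability under $P$ that the initial gap exceeds $\Delta_0$.

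### 4.5 Convergence rates: exact convex solves

Variance reduction normally requires mean-square smoothness, which fails here. The walk supplies a substitute: by Lemmas 2 and 5, the sample subgradients change little on average along the trajectory. Let $D:=\lceil\log_2N\rceil$ and
$$d^k:=\mathbb E_\xi\|v_\xi(x^{k+1},b^{k+1})-v_\xi(x^k,b^k)\|,\qquad\bar d:=\frac1N\sum_{k<N}\mathbb E\,d^k .$$

**Lemma 6 (Variance along the walk).** Under Option B with $J=J_*$,
$$
\frac1N\sum_{k<N}\mathbb E\|e^k\|^2\le\frac{M^2}{B_0}+\frac{2MD}{B}\,\bar d,\qquad\bar d\le r\sqrt m\,(39\bar S+\Lambda).
$$

*Proof sketch.* Since $v_\xi$ is bounded, the second moment of a difference is at most $2M$ times its first moment. First moments add up along the path, and the batch sizes grow in proportion to the lag. The second inequality follows from Lemma 2. Appendix B gives the full proof.

**Theorem 2 (Variance-reduced rate).** Let Assumptions 1–3 hold. Run Algorithm 1 with Option B, $J=J_*$, the parameters (5), and
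$$B_0=\bigl\lceil2M^2/(\Lambda\nu_*)\bigr\rceil,\qquad B=\bigl\lceil4MDr\sqrt m/\nu_*\bigr\rceil .$$
With probability at least $1-\delta$, the output satisfies (4) and is therefore $\epsilon$-d-stationary for $F_b$. The algorithm solves $\mathcal O(\Lambda\Delta/(\delta\epsilon^2))$ strongly convex subproblems. The number of evaluations of $v_\xi$ is
$$
\mathcal O\!\left(\frac{\Lambda\Delta M\sqrt m\,\log^2N}{\delta^2\,\epsilon^3}\right).
$$

*Proof.* Lemma 6 and the batch sizes give
$$\bar\nu\le\frac{\nu_*}4+\frac{\nu_*}4\Bigl(1+\frac{39\bar S}{\Lambda}\Bigr).$$
By (7),
$$\frac{39\bar S}{\Lambda}\le\frac{156\,\delta}{800}\Bigl(2+\frac{\bar\nu}{\nu_*}\Bigr)\le\frac15\Bigl(2+\frac{\bar\nu}{\nu_*}\Bigr).$$
Hence $\bar\nu\le0.6\,\nu_*+0.05\,\bar\nu$. The estimators are bounded, so $\bar\nu$ is finite and $\bar\nu\le\nu_*$. Proposition 1 and Lemma 3 give the guarantee.

The function $p$ takes at most $D$ values on $\{1,\dots,N-1\}$, and a value $2^i$ occurs at most $N/2^i$ times. The number of evaluations is thus at most $B_0+2BND$. Here $B_0=\mathcal O(N)$ and $B=\mathcal O(MD\sqrt m/(\delta\epsilon))$. ∎

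## 5 Deterministic variant

For a finite sum with a scalar truncation level, a grid can replace the walk, and the conclusion becomes exact. Consider
$$
\Phi_\tau(x):=f(x)+\sum_{i=1}^q\min\{\ell_i(x),\tau\}, \tag{8}
$$
where $f$ is proper, closed and convex and the $\ell_i$ are finite convex functions. No Lipschitz or smoothness condition is imposed. This includes ramp-loss classification, truncated least squares and capped-$\ell_1$ regression, with arbitrary convex constraints.

For $I\subseteq\{1,\dots,q\}$, define the convex majorant
$$U_{I,\tau}:=f+\sum_{i\in I}\ell_i+(q-|I|)\tau\ \ge\ \Phi_\tau .$$
We assume that each majorant attains its minimum. A *step from $x$ at level $\tau$* sets $I=\{i:\ell_i(x)\le\tau\}$ and minimizes $U_{I,\tau}$. It returns $I$, a minimizer, and the minimum value, which is at most $\Phi_\tau(x)$.

> **Algorithm 2 (Grid DCA).** Input: $x^0$ and levels $\tau_j=\tau_0+j\eta$ for $0\le j\le Q$, where $\eta>0$ and $Q\ge q$.
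>
> 1. Set $\nu=q\eta/(2Q)$. For each $j$, let $(I_j,x_j,V_j)$ be the result of a step from $x^0$ at level $\tau_j$.
> 2. While some $j,j'$ with $|j-j'|\le1$ satisfy $\Phi_{\tau_j}(x_{j'})\le V_j-\nu$, replace $(I_j,x_j,V_j)$ by the result of a step from $x_{j'}$ at level $\tau_j$.
> 3. Return $x_0,\dots,x_Q$.

**Theorem 3 (Exact local minimizers).** Suppose that $\Phi_{\tau_j}(x^0)-\inf\Phi_{\tau_j}\le\Delta$ for all $j$. Algorithm 2 stops after at most $(Q+1)\bigl(1+2Q\Delta/(q\eta)\bigr)$ convex solves. For all but at most $4q+2$ indices $j$, the point $x_j$ is a local minimizer of $\Phi_{\tau_j}$, and $|\ell_i(x_j)-\tau_j|>\eta/2$ for every $i$.

*Proof.* Each $V_j$ starts at or below $\Phi_{\tau_j}(x^0)$, never falls below $\inf\Phi_{\tau_j}$, and drops by at least $\nu$ when replaced. This gives the count.

At termination, for $|j-j'|\le1$,
$$\Phi_{\tau_j}(x_j)\le V_j<\Phi_{\tau_j}(x_{j'})+\nu. \tag{9}$$
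For every real $\ell$,
$$\min\{\ell,\tau-\eta\}+\min\{\ell,\tau+\eta\}-2\min\{\ell,\tau\}=-(\eta-|\ell-\tau|)_+ .$$
Put $A_j:=\sum_i(\eta-|\ell_i(x_j)-\tau_j|)_+$. For $0<j<Q$, this identity and (9) give
$$V_{j-1}+V_{j+1}-2V_j\le2\nu-A_j .$$
The left sides sum to $(V_Q-V_{Q-1})-(V_1-V_0)$. The map $\tau\mapsto\Phi_\tau(x)$ is nondecreasing and $q$-Lipschitz. So (9) gives $V_Q-V_{Q-1}\ge-\nu$ and $V_1-V_0\le q\eta+\nu$. Therefore
$$\sum_{0<j<Q}A_j\le q\eta+2Q\nu=2q\eta .$$
At most $4q$ interior indices have $A_j\ge\eta/2$.

At any other interior index, $|\ell_i(x_j)-\tau_j|>\eta/2\ge\nu$ for all $i$. The difference $V_j-\Phi_{\tau_j}(x_j)$ is the sum of these numbers over those $i$ for which $I_j$ selects the wrong branch of the minimum. By (9) the difference is less than $\nu$, so there is no such $i$. By continuity of the $\ell_i$, we have $\Phi_{\tau_j}=U_{I_j,\tau_j}$ near $x_j$. Since $x_j$ minimizes $U_{I_j,\tau_j}$, it is a local minimizer of $\Phi_{\tau_j}$. ∎

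The number of exceptions does not grow with $Q$. A grid with $Q=\mathcal O(q/\delta)$ points is thus solved exactly at a fraction $1-\delta$ of its levels.

## 6 Hardness at a fixed offset

The next two results show why some offsets must be excluded. The first adapts the homogeneity argument of Ahmadi and Zhang (2022). The second is a simple form of the hidden-direction construction of Kornowski and Shamir (2022).

**Proposition 2 (Computational hardness).** At $b=0$, it is NP-hard to find a point within $1/3$ of an $\epsilon$-d-stationary point of (1), for $\epsilon=1/(3\sqrt n)$. This holds with $m=1$, piecewise linear data, and polynomially bounded $M$, $\sigma$ and $\Delta_0$. The same is true of (8) at $\tau=0$.

*Proof.* Take a graph on $n$ vertices with edge set $E$ and maximum cut size $C$, and an integer $k$ with $1\le k\le|E|$. Set
$$
F(x)=(2k-\tfrac12)\|x\|_\infty+\iota_{[-1,1]^n}(x)-W(x),\qquad W(x)=\sum_{\{i,j\}\in E}|x_i-x_j| .
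$$
Since $|u|=u_++(-u)_+=-\min\{u,0\}-\min\{-u,0\}$, this function has both required forms. The maximum of $W$ on the cube is $2C$. Let $y$ be $\epsilon$-d-stationary.

- Suppose $0<\|y\|_\infty<1$. Let $d_i=\operatorname{sign}(y_i)$ where $|y_i|=\|y\|_\infty$, and $d_i=0$ elsewhere. Whenever $y_i=y_j$, also $d_i=d_j$. So $F(y+\alpha d)$ is affine for $\alpha$ near $0$, with slope in $\mathbb Z+\frac12$. One of the directions $\pm d$ violates (3), so this case cannot occur.
- If $y=0$, then $F(d)\ge-1/3$ for all $d\in\{\pm1\}^n$, so $C<k$.
- If $\|y\|_\infty=1$, then $-F(y)=F'(y;-y)\ge-1/3$. Thus $W(y)>2k-1$, so $C\ge k$.

A point within $1/3$ of $y$ therefore decides whether $C\ge k$. ∎

**Proposition 3 (Query hardness).** Fix $a\in\mathbb R^n$ with $\|a\|\le1/4$. For a unit vector $w$, let
$$
f(x)=3\|x\|-\langle a,x\rangle+\iota_{\{\|x\|\le1\}}(x),\qquad h(x)=\max\{2\|x\|,\ 4\langle w,x\rangle\}.
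$$
Consider a randomized algorithm that knows $f$ and makes $T$ value-and-subgradient queries to $h$, where the oracle returns the subgradient $0$ at the origin. For some $w$, its output is within $1/20$ of a $\frac14$-d-stationary point of $f-h$ with probability at most $(T+1)e^{-n/8}$.

*Proof.* On the unit ball, $F:=f-h$ is the minimum of
$$F_1(x)=\|x\|-\langle a,x\rangle,\qquad F_2(x)=3\|x\|-\langle4w+a,x\rangle .$$
At nonzero points both gradients have norm at least $3/4$, and $F'(0;w)\le-3/4$. So every $\frac14$-d-stationary point $y$ has $\|y\|=1$. Testing the direction $-y$ gives $F(y)\le1/4$. Since $F_1(y)\ge3/4$, this forces $\langle w,y\rangle\ge5/8$. A successful output thus lies in the cone
$$\mathcal C=\{x\ne0:\langle w,x\rangle\ge\|x\|/2\}.$$

Fix the random bits of the algorithm, and run it with $2\|\cdot\|$ in place of $h$. Draw $w$ uniformly from the sphere. By the spherical cap bound, each query and the output lie in $\mathcal C$ with probability at most $e^{-n/8}$. If none does, the run on $h$ is identical and fails. Averaging over the random bits and over $w$ proves the claim. ∎

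## 7 Discussion and Conclusion

**What we showed.** For most offsets, directional stationarity of a nonsmooth stochastic DC program is attainable at the rate of weakly convex optimization. The kinks of the concave side add a term of order $M\sqrt m/(\delta s)$ to the weak-convexity constant. When $m=1$, the data can be adversarial, and only one hyperparameter has to be generic.

**The role of the walk.** The hard instances of Section 6 put a concave kink on top of a convex one. A descent direction is then difficult to find. WDCA never searches for it. Lemma 1 shows that a nearby large concave kink produces a gain when the offset moves, and Lemma 5 limits how often this can happen.

**Limitations and Future Directions.**

- **The guarantee concerns $F_b$.** It says nothing about d-stationarity for $F_0$, and by Section 6 no efficient method can provide that in general. The random offset may create shallow local minima.
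- **Other parameters.** We do not know the optimal dependence on $s$, $m$ or $\delta$. We prove no lower bound matching Theorem 2.
- **Memory.** As written, WDCA stores the offset path. Option B also stores $\mathcal O(\log N)$ earlier states and estimates.
- **Kinks of both signs.** The proof uses concavity of $F_b(x)$ in $b$. It does not cover perturbations that also move convex kinks, such as random biases in a deep ReLU network.

## References

- A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 2022.
- M. Ahn, J.-S. Pang, and J. Xin. Difference-of-convex learning: directional stationarity, optimality, and sparsity. *SIAM J. Optim.*, 2017.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
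- A. Beck and N. Hallak. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM J. Optim.*, 2020.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- E. M. Chayti and M. Jaggi. Stochastic difference-of-convex optimization with momentum. *TMLR*, 2026. arXiv:2510.17503.
- D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
- Y. Cui, J.-S. Pang, and B. Sen. Composite difference-max programs for modern statistical estimation problems. *SIAM J. Optim.*, 2018.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
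- D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 2019.
- Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
- D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.
- Q. Hu, Q. Qi, Z. Lu, and T. Yang. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. *NeurIPS*, 2024.
- S. Kong and A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.
- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
- S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
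- H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.
- J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- A. Nitanda and T. Suzuki. Stochastic difference of convex algorithm and its application to training deep Boltzmann machines. *AISTATS*, 2017.
- Y.-S. Niu. RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550, 2026.
- J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 2017.
- D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- L. Tian and A. M.-C. So. On the hardness of computing near-approximate stationary points of Clarke regular nonsmooth nonconvex problems and certain DC programs. *ICML Workshop on Beyond First-Order Methods in ML Systems*, 2021.
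- J. F. Toland. Duality in nonconvex optimization. *J. Math. Anal. Appl.*, 1978.
- Y. Xu, Q. Qi, Q. Lin, R. Jin, and T. Yang. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. *ICML*, 2019.
- D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix A. Proof of Lemma 4

Condition on $\mathcal F_k$ and on $t^k=0$, and drop the index $k$. Write $x^+$ for $x^{k+1}$.

**Step 1 (Option A: moment bounds).** Put $C:=\sigma+M$, $\mu:=\Lambda/2$ and $\alpha_i:=2/(\mu(i+3))$. These are the inner stepsizes, and $\alpha_i\Lambda\le1$. The vector $u_i:=G'(z_i)-v_{\xi_i}(x,b)$ has second moment at most $C^2$. Since $x\in X$,
$$\|z_{i+1}-x\|\le(1-\alpha_i\Lambda)\|z_i-x\|+\alpha_i\|u_i\| .$$
Minkowski's inequality and induction give $\mathbb E\|z_i-x\|^2\le C^2/\Lambda^2$. The search direction $u_i+\Lambda(z_i-x)$ therefore has second moment at most $4C^2$. Its conditional mean is a subgradient of $\Psi$ at $z_i$.

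**Step 2 (Option A: accuracy).** Let $a_i:=\mathbb E\|z_i-y\|^2$ and $\gamma_i:=\mathbb E\Psi(z_i)-\Psi(y)$. Strong convexity and nonexpansiveness of the projection give
$$a_{i+1}\le(1-\alpha_i\mu)a_i-2\alpha_i\gamma_i+4\alpha_i^2C^2 .$$
Rearranging and multiplying by $i+2$,
$$(i+2)\gamma_i\le\frac\mu4\bigl[(i+1)(i+2)a_i-(i+2)(i+3)a_{i+1}\bigr]+\frac{4C^2}{\mu}.$$
The function $\Psi$ has a subgradient of norm at most $C$ at $z_1=x$, so $a_1\le C^2/\mu^2$. Sum over $i\le T$ and divide by $\sum_{i\le T}(i+2)=T(T+5)/2$. Convexity of $\Psi$ yields
$$\mathbb E\Psi(x^+)-\Psi(y)\le\frac{(8T+3)C^2}{\mu T(T+5)}\le\frac{16C^2}{\Lambda T}=\nu .$$

**Step 3 (Option A: descent).** By (2) and $L\le\Lambda$, we have $F_b(x^+)\le\Psi(x^+)-H_b(x)$. Strong convexity gives
$$\Psi(y)\le\Psi(x)-\tfrac\Lambda4\|y-x\|^2=f(x)-\tfrac\Lambda4\|y-x\|^2 .$$
Together with Step 2,
$$\mathbb E F_b(x^+)\le F_b(x)-\tfrac\Lambda4\|y-x\|^2+\nu,$$
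which implies the claim.

**Step 4 (Option B).** Let $d:=y-x$, so that $g-\Lambda d\in\partial f(y)$. Weak convexity and (2) give
$$
\begin{aligned}
f(y)-f(x)&\le\langle g,d\rangle-\Lambda\|d\|^2+\tfrac L2\|d\|^2,\\
f(x+\theta d)-f(x)&\le\theta\bigl(f(y)-f(x)\bigr)+\tfrac L2\theta(1-\theta)\|d\|^2,\\
H_b(x)-H_b(x+\theta d)&\le-\theta\langle v(x,b),d\rangle+\tfrac L2\theta^2\|d\|^2 .
\end{aligned}
$$
Combine these, then use Young's inequality and $L\le\Lambda/4$:
$$
F_b(x^+)-F_b(x)\le\theta\bigl[\langle e,d\rangle-(\Lambda-L)\|d\|^2\bigr]\le\frac{\|e\|^2}{2\Lambda}-\frac\Lambda4\,\theta\|d\|^2 .
$$
If $\|d\|\ge r$, then $\theta\|d\|^2=r\|d\|\ge r^2$. This proves the claim. ∎

## Appendix B. Proof of Lemma 6

**Step 1 (one batch).** For $l\ge1$, put $Z^l:=e^l-e^{l^-}$. Given everything drawn before the batch $\mathcal I^l$, the vector $Z^l$ has mean zero. Hence
$$\mathbb E\|e^l\|^2=\mathbb E\|e^{l^-}\|^2+\mathbb E\|Z^l\|^2 .$$
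A difference of two values of $v_\xi$ has norm at most $2M$. Using this bound and then the triangle inequality,
$$
\mathbb E\|Z^l\|^2\le\frac{2M}{B\,p(l)}\;\mathbb E\,\mathbb E_\xi\bigl\|v_\xi(x^l,b^l)-v_\xi(x^{l^-},b^{l^-})\bigr\|\le\frac{2M}{B\,p(l)}\sum_{i=l^-}^{l-1}\mathbb E\,d^i .
$$

**Step 2 (sum over the tree).** The chain $k,k^-,(k^-)^-,\dots,0$ contains an index $l\ge1$ exactly when $l\le k<l+p(l)$. So $Z^l$ contributes to at most $p(l)$ of the errors $e^k$. Also, $\mathbb E\|e^0\|^2\le M^2/B_0$. Therefore
$$
\sum_{k<N}\mathbb E\|e^k\|^2\le\frac{NM^2}{B_0}+\frac{2M}{B}\sum_{l=1}^{N-1}\ \sum_{i=l^-}^{l-1}\mathbb E\,d^i .
$$
The intervals $[l^-,l)$ with a common value of $p(l)$ are disjoint, and there are at most $D$ such values. This proves the first inequality of the lemma.

**Step 3 (variation along the walk).** Damping ensures $\|x^{k+1}-x^k\|\le r$. By Lemma 2,
$$d^k\le\bigl(26S^k+\tfrac\Lambda2\bigr)\bigl(r+\|b^{k+1}-b^k\|\bigr).$$
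The offset step satisfies
$$
\mathbb E\bigl[\|b^{k+1}-b^k\|\,\big|\,\mathcal F_k\bigr]\le\sum_{j<J}4^{-j-1}\Bigl(r_j\sqrt m+\frac{r_j^2\|b^k\|}{s^2}\Bigr)\le\frac{r\sqrt m}2+\frac{Jr^2\|b^k\|}{4s^2}.
$$
Hence
$$
\mathbb E\,d^k\le\tfrac32r\sqrt m\,\bigl(26\,\mathbb ES^k+\tfrac\Lambda2\bigr)+\frac{Jr^2}{4s^2}\,\mathbb E\bigl[\bigl(26S^k+\tfrac\Lambda2\bigr)\|b^k\|\bigr].
$$
From $\Gamma_t\le Mt\sqrt m$ we get $S^k\le2M\sqrt m/r$. Since $\Lambda r=\epsilon/3\le M$, it follows that $26S^k+\Lambda/2\le53M\sqrt m/r$. By (5), the last term above is at most
$$\frac{53}{4}\,r\sqrt m\cdot\frac{JM\sqrt m}{s}\le\frac{53}{800}\,\Lambda r\sqrt m .$$
Since $\frac34+\frac{53}{800}<1$, averaging over $k$ gives $\bar d\le r\sqrt m\,(39\bar S+\Lambda)$. ∎
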